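# How Much Can Weights Improve a Pairwise Likelihood? A Sharp Bound for the Wave Covariance Model

Claude

*Autonomous unpublished manuscript*

In this article, we determine how much the choice of weights can improve a pairwise composite likelihood for the wave covariance model in the plane, when the range is the only unknown covariance parameter. For any set of sites and any nonnegative, nonrandom weights, we bound the Godambe information in terms of the diameter of the region and the longest lag used. On a square grid of $n$ sites the bound has order $n^{3/2}$. Outside a discrete set of ranges, this order is attained by the unweighted composite likelihood, and also by $n^{3/2}$ randomly chosen pairs. The corresponding rate of estimation, $n^{-3/4}$, cannot be improved uniformly in the range by any fixed weights. Even with the best weights, the efficiency on the grid relative to restricted maximum likelihood tends to zero. It is $O(1/n)$ when there is no nugget and the range exceeds an explicit value.

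KEY WORDS: Band-limited function; Composite likelihood; Godambe information; Hole effect; Lower bound.

## 1. INTRODUCTION

Composite likelihood (CL) methods based on pairs are widely used for spatial data because they require no matrix inversion. Their statistical efficiency depends on the weights given to the pairs. When a pairwise method performs badly, it is therefore important to know whether better weights would repair it.

Curriero and Lele (1999) built a CL from all the differences between observations. Bevilacqua, Gaetan, Mateu, and Porcu (2012), hereafter BGMP, proposed two refinements. The first is a weighted composite likelihood (WCL), with a cutoff distance chosen to optimize the Godambe information. The second is a weighted composite score (WCS), whose weights depend on the parameter.

BGMP compared both with restricted maximum likelihood (REML) in two planar examples. For the exponential model, weighting helped. For the wave model, all the pairs were needed, the WCS brought no gain, and the efficiency was very low at the largest range considered. Bevilacqua and Gaetan (2015) also found numerically that the wave model is exceptional, in that efficiency increases with the cutoff. Its correlations are not square summable, so the sufficient conditions for mixing given in those articles do not apply.

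The related literature falls into three groups. The first studies the loss incurred by particular pairwise likelihoods. Davis and Yau (2011) treated time series, including long memory, and Bachoc, Bevilacqua, and Velandia (2019) treated the exponential model on an interval. The second constructs optimal or nearly optimal combinations of scores (Lindsay, Yi, and Sun 2011; Huang and Ferrari 2021). The third shows that spectral poles and analytic covariances can allow rates faster than $n^{-1/2}$ (Giraitis, Hidalgo, and Robinson 2001; Xu and Stein 2017). We know of no earlier result giving the rate of a pairwise estimator for the planar wave model, or the order of the best information available from all weights.

We obtain both. The main result is an upper bound that uses only one property of a pairwise score: each cross product enters with the sign of the derivative of its covariance. The bound thus covers the WCL, the WCS, and several other methods, on arbitrary sites. The proof constructs a function that has the same signs as this derivative but a slightly smaller bandwidth. The use of band-limited functions with prescribed signs is in the spirit of the Beurling–Selberg method (Vaaler 1985).

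Section 2 introduces the estimating functions. Section 3 gives the bound, shows that it is attained, and derives the rate of estimation. Section 4 makes the comparison with REML, and Section 5 concludes. The proofs are in the Appendices.

## 2. CL ESTIMATION FOR THE WAVE MODEL

Let $Z=(Z(s_1),\ldots,Z(s_n))'$ be a Gaussian random field with constant mean, observed at distinct sites in $\mathbb R^2$. Put $r_{ij}=\|s_i-s_j\|$. The covariance matrix is

$$
\Sigma(\kappa)=\Sigma_0(\kappa)+\tau^2\,\mathrm{Id},\qquad \Sigma_0(\kappa)_{ij}=\frac{\sin(\kappa r_{ij})}{\kappa r_{ij}}. \tag{1}
$$

Throughout, the sill is known and scaled to one, and the nugget $\tau^2\ge0$ is known. Model (10) of BGMP has $\tau=0$ and practical range $\phi=6.5\pi/\kappa$. Estimation of the range alone is the setting of their Figure 1.

The superscript $(1)$ denotes differentiation in $\kappa$. We have

$$
\Sigma^{(1)}_{ij}=\kappa^{-1}\psi(\kappa r_{ij}),\qquad \psi(x)=\cos x-\frac{\sin x}{x}.
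$$

The difference $U_{ij}=Z(s_i)-Z(s_j)$ has variance $2\gamma_{ij}(\kappa)$, where $\gamma_{ij}=1+\tau^2-(\Sigma_0)_{ij}$. For nonrandom weights $w_{ij}\ge0$, the WCL is

$$
wcl(\kappa)=-\frac12\sum_{i<j}w_{ij}\Big\{\log\gamma_{ij}(\kappa)+\frac{U_{ij}^2}{2\gamma_{ij}(\kappa)}\Big\}.
$$

Up to a positive factor, its derivative is the case $q=1$ of

$$
e(\kappa)=\sum_{i<j}w_{ij}\,\frac{\psi(\kappa r_{ij})^q}{\gamma_{ij}(\kappa)^{q+1}}\,\{2\gamma_{ij}(\kappa)-U_{ij}^2\}. \tag{2}
$$

The WCS is the case $q=3$ with $w_{ij}=1$. We always take $q\in\{1,3\}$. The *cutoff weights* are $w_{ij}=1\{r_{ij}\le R\}$.

The mean does not enter (2), so we set it to zero. Then (2) is a quadratic estimating function,

$$
e(\kappa)=Z'A(\kappa)Z-\operatorname{tr}\{A(\kappa)\Sigma(\kappa)\}, \tag{3}
$$

where $A_{ij}=w_{ij}\psi(\kappa r_{ij})^q/\gamma_{ij}^{q+1}$ for $i\ne j$ and the rows of $A$ sum to zero. For any real symmetric $A\neq0$, the Godambe information of (3) is

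$$
G_n=H_n^2/J_n,\qquad H_n=\operatorname{tr}(A\Sigma^{(1)}),\qquad J_n=2\operatorname{tr}(A\Sigma A\Sigma).
$$

We put $G_n=0$ when $A=0$.

We call (3) *concordant with reach $R$* if

$$
A_{ij}\Sigma^{(1)}_{ij}\ge0\ \text{ for all } i\ne j,\qquad A_{ij}=0\ \text{ whenever } r_{ij}>R.
$$

The diagonal of $A$ is unrestricted. Every function (2) is concordant, and so is the score of a least squares fit to the variogram cloud with fixed nonnegative weights.

The marginal and conditional pairwise scores with known mean and nonnegative weights are also concordant. Indeed, a pair with correlation $\varrho$ contributes $Z(s_i)Z(s_j)$ with a positive multiple of $\varrho^{(1)}(1+\varrho^2)/(1-\varrho^2)^2$ as coefficient.

## 3. BOUNDS FOR THE WEIGHTED CL ESTIMATOR

### 3.1 An Upper Bound for the Godambe Information

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Under model (1), suppose that the sites have diameter at most $D$ and that (3) is concordant with reach $R\le D$. Then

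$$
\kappa^2G_n\le C_0\,(1+\kappa D)^2(1+\kappa R). \tag{4}
$$

**Remarks:**

1. The bound does not involve the number of sites. It also holds for weights chosen with knowledge of the true $\kappa$.

2. The sign restriction is essential. Suppose that $\psi(\kappa r_{ij})\neq0$ for all $i\ne j$. Then real weights in (2) produce every symmetric matrix with zero row sums, including that of the REML score. Section 4 shows that this score exceeds the bound (4) on large grids.

3. Suppose that the sites are observed at $n_T$ times, with covariance matrix $\Sigma_0(\kappa)\otimes\Gamma+\tau^2\mathrm{Id}$ and $\Gamma$ known and positive definite. Then (4) holds with an extra factor $n_T$, where $R$ is the spatial reach.

### 3.2 Attaining the Bound

From now on the sites form the grid $\{1,\ldots,N\}^2$, so that $n=N^2$. Unless otherwise stated, positive constants $c,C$ may depend on $\kappa$ and $\tau$, but not on $N$ or the weights. For $1\le R\le\sqrt2N$, Proposition 1 gives

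$$
G_n\le CnR,\qquad\text{and in all cases}\qquad G_n\le Cn^{3/2}. \tag{5}
$$

Call $t>0$ *nonresonant* if $(t/2\pi)^2$ is not an integer. The condition that $\kappa$ and $3\kappa$ be nonresonant excludes a discrete set of values. It holds for the three ranges $\phi=2,4,8$ used by BGMP.

**Proposition 2.** Assume that $\kappa$ and $3\kappa$ are nonresonant. There are $c,R_1>0$ such that the following statements hold for (2) when $N$ is large.

(a) Cutoff weights with $R_1\le R\le\sqrt2N$ give
$$G_n\ge \frac{c\,nR}{1+\log(N/R)}.$$
In particular, the unweighted CL and the WCS have $G_n\ge cn^{3/2}$.

(b) Let $n\le m\le n^{3/2}$. Give each pair weight 1 with probability $m/n^2$, independently, and weight 0 otherwise. With probability at least $1/2$, at most $m$ pairs are retained and the resulting weights give $G_n\ge cm$.

**Remarks:**

1. By (5) and part (a), the best information over all weights has order exactly $n^{3/2}$. No weights improve on the unweighted CL of Curriero and Lele by more than a constant factor.

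2. Weights can still reduce the cost, but cutoff weights do so inefficiently. A cutoff that retains $m$ pairs has $R$ of order $\sqrt{m/n}$, so $G_n\le C\sqrt{nm}$. At $m=n^{3/2}$ this is $Cn^{5/4}$, whereas randomly chosen pairs attain the maximal order $n^{3/2}$. Random selection of pairs has been proposed in other settings by Mazo, Karlis, and Rau (2024) and by Bevilacqua, Cuevas-Pacheco, and Caamaño-Carrillo (2026).

### 3.3 Rate of Convergence

For arbitrary weights, there is no guarantee that $G_n^{-1}$ describes the error of the estimator. We therefore treat the estimators directly. Let $\Theta\subset(0,\infty)$ be a compact interval.

**Proposition 3.**

(a) If the true value $\kappa\in\Theta$ is nonresonant, any maximizer $\hat\kappa_n$ of the unweighted CL over $\Theta$ satisfies $\hat\kappa_n-\kappa=O_P(n^{-3/4})$.

(b) There are $C$ and $N_0$, depending only on $\Theta$ and $\tau$, with the following property. Let $N\ge N_0$. Let the weights in (2) be nonnegative, not all zero, and independent of the parameter. Then every closed interval $\mathcal I\subset\Theta$ of length $N^{-5/4}$ contains a value $\kappa$ such that, for all $0<\varepsilon\le1$,

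$$
P_\kappa\big\{e(t)=0\ \text{ for some } t \text{ with } |t-\kappa|\le\varepsilon n^{-3/4}\big\}\le C\varepsilon^{1/3}.
$$

Part (b) concerns all the roots of the estimating equation. It therefore applies to any rule for choosing among them.

## 4. COMPARISON WITH REML

Let $I_n$ be the Fisher information of the restricted likelihood. The measure of efficiency used by BGMP is $\mathrm{ARE}=G_n/I_n$, which is the same for $\kappa$ and for $\phi$. To apply (5), we only need a lower bound for $I_n$.

**Proposition 4.** For model (1) on the grid and $N$ large, the following hold, with suprema taken over all concordant estimating functions.

(a) For every $\kappa>0$ and $\tau\ge0$, we have $I_n\ge cn^{3/2}\log^2n$. Hence
$$\sup\mathrm{ARE}\le C/\log^2n.$$

(b) If $\tau=0$ and $\kappa<\sqrt2\pi$, we have $I_n\ge cn^{5/2}$. Hence
$$\sup\mathrm{ARE}\le C/n.$$

**Remark.** The spectrum of the wave model is a disk of radius $\kappa$. The condition $\kappa<\sqrt2\pi$ says that its translates by $2\pi\mathbb Z^2$ leave part of the plane uncovered. It is equivalent to $\phi>6.5/\sqrt2\approx4.60$. Among the ranges considered by BGMP, only $\phi=8$ satisfies it, and this is the case in which they reported a very low efficiency.

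## 5. CONCLUSIONS

For nonresonant ranges of the planar wave model, the unweighted pairwise likelihood on a grid is within a constant factor of the best weighted one. For every range, the best weighted one has vanishing efficiency relative to REML. A quadratic estimating function can avoid this loss only by giving some cross products the sign opposite to that of the pairwise score. Weights remain useful for computation, since $n^{3/2}$ random pairs carry the same order of information as all the pairs.

The results assume a known sill and nugget, and weights that do not depend on the data. They give orders of magnitude and not numerical constants. A logarithmic gap remains in Proposition 2(a) when $R=o(N)$. We have not proved that the efficiency bounds in Proposition 4 are sharp.

## APPENDIX A: PROOF OF PROPOSITION 1

In this appendix all constants are absolute. The spectrum of a function is the support of its Fourier transform, with $e^{itx}$ having frequency $t$.

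The nonnegative zeros of $\psi$ are a double zero $x_0=0$ and the simple zeros $x_j\in(j\pi,j\pi+\pi/2)$, $j\geq1$, which solve $\tan x=x$. At these, $|\psi'(x_j)|=|\sin x_j|\ge c$. Since $\psi''$ is bounded and $\psi(x)-\cos x\to0$,

$$
|\psi(x)|\ge cx^2\quad(0\le x\le1),\qquad |\psi(x)|\ge c\min_j|x-x_j|\quad(x\ge1). \tag{A.1}
$$

**Lemma A.** There is $R_0$ such that, for every $R\ge R_0$, some real, even Schwartz function $g$ has the following properties:

1. Its spectrum lies in $[-1+1/R,\,1-1/R]$.
2. On $[0,R]$, it vanishes wherever $\psi$ does, and $g/\psi\ge1$ elsewhere.
3. $\int_0^\infty\{g(x)^2-g'(x)^2\}\,x\,dx\le CR$.

*Proof. Step 1: A multiplier with negative frequencies that is real near the origin.* Take a real, odd, smooth function $\eta$ with compact support and $\eta(x)=2x$ on $[-2,2]$. Write $\eta(x)=\int_0^\infty k(t)\sin(tx)\,dt$, where $k$ is real and rapidly decreasing, and put

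$$
\Lambda(x)=-\int_0^\infty k(t)e^{-itx}\,dt.
$$

Then $\operatorname{Im}\Lambda=\eta$, and $\Lambda$ and all its derivatives are bounded. By the exponential series, $e^\Lambda$ has spectrum in $(-\infty,0]$.

Let $B$ be the Fourier transform of a nonnegative, even, smooth bump supported in $[-1/2,1/2]$. It is positive on $[-2,2]$. Define

$$
F(x)=B(x)\,e^{-2ix+\Lambda(x)}.
$$

This is a Schwartz function with spectrum in $(-\infty,-1]$, and $F(-x)=\overline{F(x)}$. It is real and positive on $[-2,2]$. We scale $B$ so that $F\ge2$ there.

Let $\chi$ be real, even and smooth, equal to one on $[-1/4,1/4]$, and supported in $[-1/2,1/2]$. Obtain $F_R$ by multiplying the Fourier transform of $F$ by $\chi(\cdot/R)$. The functions $F_R$ are bounded in every Schwartz seminorm, and $\|F_R-F\|_{C^2}\le CR^{-4}$.

*Step 2: Reducing the bandwidth.* Let $h(x)=\int_{[0,1]}\cos(tx)\,d\beta(t)$, where $\beta$ is a real measure with total variation $\|\beta\|$. Define

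$$
h^+(x)=\int_{[0,1]}e^{itx}\,d\beta(t),\qquad Th(x)=\operatorname{Re}\{h^+(x)F_R(x/R)\}.
$$

The product in braces has spectrum in $[-1/2,1-1/R]$. Thus, for $R\ge 2$, $Th$ is a real, even Schwartz function with property 1. Because $F$ is real on $[-2,2]$,

$$
\|Th-hF(\cdot/R)\|_{C^2[-2R,2R]}\le C\|\beta\|R^{-4}. \tag{A.2}
$$

On the whole line,

$$
|Th|+|(Th)'|+|(Th)''|\le C\|\beta\|(1+|x|/R)^{-2}. \tag{A.3}
$$

For $h=\psi$ we have $\psi^+(x)=e^{ix}-\int_0^1e^{itx}dt$. Hence

$$
(\psi^+)''+\psi^+=-\int_0^1(1-t^2)e^{itx}dt=O\{(1+|x|)^{-1}\}.
$$

The terms of $(T\psi)''$ in which $F_R(x/R)$ is differentiated are $O\{(R+|x|)^{-1}\}$. Therefore

$$
|(T\psi)''+T\psi|\le C(1+|x|)^{-1}. \tag{A.4}
$$

*Step 3: Restoring the zeros.* For each of the $O(R)$ indices $j\geq0$ with $x_j\le2R$, put $\ell_j(x)=\psi(x)/(x^2-x_j^2)$. This function is real, even and entire of exponential type 1, and its $L^2$ norm is bounded uniformly in $j$. By the Paley–Wiener theorem it has the form required in Step 2, with $\|\beta\|\le C$. Moreover, $\ell_j(x_i)=0$ for $i\ne j$, and $|\ell_j(x_j)|\ge c/R$.

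Consider the linear system

$$
\sum_j a_j\,T\ell_j(x_i)=-T\psi(x_i),\qquad x_i\le2R.
$$

By (A.2), its matrix is a diagonal matrix with entries of modulus at least $c/R$, plus a matrix with absolute row sums $O(R^{-3})$. The right side is $O(R^{-4})$. For large $R$ there is therefore a solution with $\max_j|a_j|\le CR^{-3}$, and so $\sum_j|a_j|\le CR^{-2}$. Set

$$
g=T\psi+\sum_ja_jT\ell_j.
$$

On $[-2R,2R]$, the difference $g-\psi F(\cdot/R)$ is even, vanishes at every $x_i$, and has $C^2$ norm $O(R^{-2})$. By (A.1), its modulus on $[0,R]$ is at most $CR^{-2}|\psi|$. Since $F\ge2$, property 2 follows for large $R$.

Finally, (A.3) and (A.4) give $|g|\le C(1+x/R)^{-2}$ and $|g+g''|\le C/(1+x)$ for $x\ge0$. Integration by parts, with $g(0)=0$, yields

$$
\int_0^\infty(g^2-g'^2)\,x\,dx=\int_0^\infty g\,(g+g'')\,x\,dx\le CR. \qquad\square
$$

*Proof of Proposition 1.* Rescale the sites so that $\kappa=1$. Replace $R$ and $D$ by their maxima with $R_0$, and place the origin at a site. We must show that $G_n\le CD^2R$.

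The wave model has spectral density

$$
f(\omega)=\frac{1}{2\pi\sqrt{1-\|\omega\|^2}},\qquad\|\omega\|<1.
$$

Put $\hat A(\omega,\omega')=\sum_{j,l}A_{jl}e^{i\omega\cdot s_j-i\omega'\cdot s_l}$. Since $\Sigma\ge\Sigma_0$,

$$
J_n/2\ge V^2:=\operatorname{tr}(A\Sigma_0A\Sigma_0)=\iint|\hat A(\omega,\omega')|^2f(\omega)f(\omega')\,d\omega\,d\omega'.
$$

Take $g$ from Lemma A. For a smooth function $\nu$ vanishing beyond $1-1/R$,

$$
g(x)=\int_0^\infty\nu(t)\cos(tx)\,dt=-\int_0^\infty\nu'(t)\,\frac{\sin(tx)}{x}\,dt.
$$

Thus the planar Schwartz function $g(\|h\|)$ is a signed mixture of wave covariances with parameters at most $1-1/R$. Consequently $g(\|h\|)=\int e^{i\omega\cdot h}v(\omega)\,d\omega$, with $v$ real and supported in $\|\omega\|\le1-1/R$. By Parseval's identity and property 3,

$$
4\pi^2\int v(\omega)^2(1-\|\omega\|^2)\,d\omega=2\pi\int_0^\infty(g^2-g'^2)\,x\,dx\le CR. \tag{A.5}
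$$

Let $\lambda(\xi)=2\pi^{-1}D^2\,1\{\|\xi\|\le1/D\}$ and $b(s)=\int e^{i\xi\cdot s}\lambda(\xi)\,d\xi$. Then $b(s)\ge2\cos1>1$ for $\|s\|\le D$, and $\int\lambda^2=4D^2/\pi$. Define the matrix

$$
K_{jl}=b\Big(\frac{s_j+s_l}{2}\Big)\,g(r_{jl}).
$$

Concordance and property 2 give $0\le A_{jl}\psi(r_{jl})\le A_{jl}K_{jl}$ for all $j,l$, with both terms zero on the diagonal. Hence

$$
0\le H_n\le\operatorname{tr}(AK)=\iint\lambda(\xi)v(\omega)\,\hat A(\omega+\xi/2,\omega-\xi/2)\,d\omega\,d\xi. \tag{A.6}
$$

Because $D\ge R$, both points $\omega\pm\xi/2$ lie in the open unit disk on the support of the integrand. By the arithmetic–geometric mean inequality,

$$
\{f(\omega+\xi/2)f(\omega-\xi/2)\}^{-1}\le4\pi^2(1-\|\omega\|^2).
$$

The map $(\omega,\xi)\mapsto(\omega+\xi/2,\omega-\xi/2)$ preserves volume. The Cauchy–Schwarz inequality and (A.5) now give

$$
\{\operatorname{tr}(AK)\}^2\le CD^2R\,V^2. \tag{A.7}
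$$

Together with (A.6), this proves the proposition. $\square$

For Remark 3, note that (A.7) holds for every symmetric $A$. It therefore says that $\|\Sigma_0^{-1/2}K\Sigma_0^{-1/2}\|_F^2\le CD^2R$, where $\|\cdot\|_F$ is the Frobenius norm. Replacing $K$ and $\Sigma_0$ by $K\otimes\Gamma$ and $\Sigma_0\otimes\Gamma$ multiplies the left side by $n_T$ and preserves the inequalities in (A.6).

## APPENDIX B: PROOF OF PROPOSITION 2

**Lemma B.1.** Let $\Omega$ be a convex subset of the disk $\|h\|\le\rho$, with $\rho\ge1$, and put
$$S(t,\omega)=\sum_{h\in\Omega\cap\mathbb Z^2}e^{it\|h\|+i\omega\cdot h}.$$
Then $|S(t,\omega)|\le C\rho^{3/2}$, uniformly in $\omega$ and for $t$ in a compact subset of $(0,\infty)$. Also, $|S(t,0)|\le C\rho$, uniformly for $t$ in a compact set of nonresonant values.

*Proof.* We use van der Corput's estimate (Graham and Kolesnik 1991, Theorem 2.2). If $|\varphi''|$ lies between $\lambda$ and a fixed multiple of $\lambda$ on an interval containing $L$ integers, then $\sum_k e^{i\varphi(k)}=O(L\lambda^{1/2}+\lambda^{-1/2})$.

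In the sector $|h_1|\le|h_2|$, fix $h_2\ne0$. The second derivative of the phase in $h_1$ has order $1/|h_2|$, so the row sum is $O(|h_2|^{1/2})$. Summing over the rows, and treating the other sector symmetrically, proves the first bound.

For the second, put $z_k(h)=e^{ith_k/\|h\|}-1$ for $k=1,2$. Nonresonance gives $|z_1|^2+|z_2|^2\ge c$. The functions $y_k=\bar z_k/(|z_1|^2+|z_2|^2)$ are bounded and have gradients $O(1/\|h\|)$. With $\mathbf e_k$ the coordinate vectors,

$$
e^{it\|h\|}=\sum_{k=1}^2y_k(h)\big\{e^{it\|h+\mathbf e_k\|}-e^{it\|h\|}\big\}+O(1/\|h\|),\qquad h\ne0.
$$

Summation by parts along rows and columns leaves $O(\rho)$ bounded boundary terms. The remaining terms are $O(1/\|h\|)$ and sum to $O(\rho)$. $\square$

**Lemma B.2.** Let $k\in\{-1,0,1\}$ and $1\le R\le\sqrt2N$. Suppose that $a(r)=r^kp(r)+O(r^{k-1})$ is real, where $p$ is a combination, with bounded coefficients, of a bounded number of functions $e^{\pm itr}$. Suppose that the frequencies $t$ lie in a fixed compact subset of $(0,\infty)$. Then $Q=\sum_{i<j,\ r_{ij}\le R}a(r_{ij})U_{ij}^2$ satisfies

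$$
\operatorname{var}Q\le CnR^{2k+3}\log N.
$$

If $k\ge0$ and the compact set contains only nonresonant values, then $\log N$ can be replaced by $1+\log(N/R)$.

*Proof.* Write $Q=Z'AZ$, so that $\operatorname{var}Q\le2\|A\Sigma\|_F^2$. The off-diagonal part of $A$ is a section of a convolution operator, whose norm is the supremum of the modulus of its symbol. Each diagonal entry is a sum of $a(\|h\|)$ over the nonzero lattice points of a convex set. Lemma B.1 and partial summation in $\|h\|$ therefore give $\|A\|_{\rm op}\le CR^{k+3/2}$. Since $\|\Sigma\|_F^2\le Cn\log N$, the first claim follows.

In the second case, the diagonal entries are $O(R^{k+1})$, so $\|A\|_F^2\le CnR^{2k+2}$. Split $\Sigma=\Sigma_{\rm near}+\Sigma_{\rm far}$ according to whether $r_{ij}\le R$. Lemma B.1 and partial summation give $\|\Sigma_{\rm near}\|_{\rm op}\le CR^{1/2}$. Direct summation gives $\|\Sigma_{\rm far}\|_F^2\le Cn\{1+\log(N/R)\}$. The claim follows from

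$$
\|A\Sigma\|_F\le\|A\|_F\|\Sigma_{\rm near}\|_{\rm op}+\|A\|_{\rm op}\|\Sigma_{\rm far}\|_F.\qquad\square
$$

*Proof of Proposition 2.* (a) On the grid, the $\gamma_{ij}$ are bounded above and away from zero. The coefficient of $U_{ij}^2$ in (2) is a constant times $\cos^q(\kappa r_{ij})$, plus $O(1/r_{ij})$. Its frequencies are $\kappa$ and possibly $3\kappa$. By Lemma B.2,
$$J_n\le CnR^3\{1+\log(N/R)\}.$$

Every lag with $\|h\|\le R/2$ occurs in at least $cn$ pairs. Lemma B.1, applied at frequency $2\kappa$, shows that $\sum_{\|h\|\le R/2}\psi(\kappa\|h\|)^2\ge cR^2$ when $R\geq R_1$. The same bound for fourth powers follows from the Cauchy–Schwarz inequality. Thus $H_n\ge cnR^2$, which proves (a).

(b) Put $p=m/n^2$, and take expectations over the weights. The quantity $H_n$ is a sum of independent, bounded, nonnegative terms, with mean at least $cm$ and variance at most $Cm$. The number of retained pairs has mean and variance at most $m/2$. With probability tending to one, therefore, $H_n\ge cm/2$ and at most $m$ pairs are retained.

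Each summand of (2) has bounded variance. Using the bound on $J_n$ for all pairs from (a),

$$
E J_n\le Cp^2n^{5/2}+Cpn^2=C(m^2n^{-3/2}+m)\le 2Cm.
$$

Markov's inequality completes the proof. $\square$

## APPENDIX C: PROOF OF PROPOSITION 3

*Part (a).* With unit weights, let $X(t)=2\{wcl(\kappa)-wcl(t)\}$, $Y=X-EX$, and $\Delta=|t-\kappa|$. We first show that, for large $N$,

$$
EX(t)\ge cN^2\min(1,N^2\Delta^2),\qquad t\in\Theta. \tag{C.1}
$$

Each pair contributes $x-1-\log x$ to $EX(t)$, where $x=\gamma_{ij}(\kappa)/\gamma_{ij}(t)$. This is at least $c\{\gamma_{ij}(t)-\gamma_{ij}(\kappa)\}^2$. Keep only the lags with $r=\|h\|\le N/2$. Each occurs at least $cN^2\ge cr^2$ times. With $d(r)=e^{i(t-\kappa)r}/t-1/\kappa$, we obtain

$$
EX(t)\ge c\sum_h\Big(\frac{\sin tr}{t}-\frac{\sin\kappa r}{\kappa}\Big)^2=\frac c2\sum_h\big[|d(r)|^2-\operatorname{Re}\{e^{2i\kappa r}d(r)^2\}\big].
$$

Here $|d(r)|^2=(1/t-1/\kappa)^2+2(1-\cos\Delta r)/(t\kappa)$. Its sum is at least $cN^2\min(1,N^2\Delta^2)$. To see this, fix a small constant $\Delta_0$. For $\Delta\le1/N$, expand the cosine. For $1/N\le\Delta\le\Delta_0$, compare the sum with its integral. For $\Delta\ge\Delta_0$, use the first term.

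The oscillating sum is $O\{N^{3/2}\min(1,N^2\Delta^2)\}$ by Lemma B.1. For $\Delta\ge1/N$, expand $d^2$ to obtain the frequencies $2t$, $t+\kappa$ and $2\kappa$. For $\Delta\le1/N$, use partial summation with $|d|\le CN\Delta$ and $|d'|\le C\Delta$. This proves (C.1).

Lemma B.2 applies to $Y(t)$, $Y'(t)$ and $Y''(t)$ with $k=-1,0,1$, respectively. The $L^4$ and $L^2$ norms of a centered Gaussian quadratic form are comparable. Since $Y(\kappa)=0$,

$$
E\sup_\Theta Y^4\le4\int_\Theta E|Y(t)^3Y'(t)|\,dt\le C(N^{3/2})^3N^{5/2}\log^2N=o(N^8).
$$

As $X(\hat\kappa_n)\le0$, (C.1) implies that $|\hat\kappa_n-\kappa|\le1/N$ with probability tending to one.

Near $\kappa$ the frequencies are nonresonant. The second part of Lemma B.2 shows that $W=\sup_{\Delta\le1/N}|Y'(t)|$ satisfies

$$
EW\le E|Y'(\kappa)|+\int_{\Delta\le1/N}E|Y''(t)|\,dt\le CN^{5/2}.
$$

On the event $|\hat\kappa_n-\kappa|\le1/N$, (C.1) gives $cN^4|\hat\kappa_n-\kappa|\le W$. Hence $\hat\kappa_n-\kappa=O_P(N^{-3/2})$.

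*Part (b).* Normalize the weights so that $\max w_{ij}=1$, and put $u=N^{-5/4}$. We use two facts repeatedly.

First, suppose that a scalar or matrix function has derivatives of order $k$ bounded by $C_kN^{k+5}$ in some norm. On an interval of length $3u$, it then agrees with its Taylor polynomial of degree 200 up to $O(N^{-30})$, and so does its derivative. Second, all norms on polynomials of degree 200 on a fixed interval are equivalent. For matrix polynomials, we apply this to each linear functional.

*Step 1: Nearby covariance matrices are comparable.* Put $\tilde\Sigma(t)=\Sigma(t)+N^{-30}\mathrm{Id}$. We claim that

$$
\tilde\Sigma(t')\le C\tilde\Sigma(t),\qquad t,t'\in\mathcal I. \tag{C.2}
$$

For a unit vector $a$, let $p(\rho)\ge0$ be the mean of $|\sum_ja_je^{i\omega\cdot s_j}|^2$ over the circle $\|\omega\|=\rho$. Its derivative of order $k$ is at most $n(\sqrt2N)^k$ in modulus, and

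$$
a'\Sigma_0(t)a=\int_0^tp(\rho)f_t(\rho)\,d\rho,\qquad f_t(\rho)=\frac{\rho}{t\sqrt{t^2-\rho^2}}.
$$

For $\rho\le t-2u$ we have $f_{t'}\le Cf_t$. The remaining mass of $f_{t'}$ is at most $C\sqrt u$, while $f_t\ge c/\sqrt u$ on $[t-2u,t)$. By the two facts above,

$$
\sup_{[t-2u,\,t+u]}p\le \frac Cu\int_{t-2u}^tp+CN^{-30}.
$$

These estimates prove (C.2). It follows that the norms $\|A\|_t=\|\tilde\Sigma(t)^{1/2}A\tilde\Sigma(t)^{1/2}\|_F$, $t\in\mathcal I$, are uniformly equivalent. Fix one of them and denote it by $\|\cdot\|_*$.

*Step 2: Choice of $\kappa$.* Let $\kappa$ maximize $\|A(t)\|_*$ over $\mathcal I$, and let $V$ be the maximum. By (5),
$$H_n(t)\le CN^{3/2}V,\qquad t\in\mathcal I.$$
Applying (A.1) to a pair of weight one gives $\sup_{\mathcal I}H_n\ge cu^{q+1}\ge cN^{-5}$. Therefore $V\ge cN^{-13/2}$.

We have $\|A(\kappa)\|_F\le CN^3$ and $\|\Sigma\|_{\rm op}\le CN^2$. Hence

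$$
\operatorname{var}_\kappa e(\kappa)\ge2\|A(\kappa)\|_\kappa^2-CN^{-22}\ge cV^2. \tag{C.3}
$$

The two facts apply to $A(t)$, in the norm $\|\cdot\|_*$, and to $H_n(t)$. The Taylor errors are negligible compared with $V$. Thus, for every $t$ within distance $u$ of $\mathcal I$,

$$
\|A^{(1)}(t)\|_*\le CV/u,\qquad H_n(t)\le CN^{3/2}V. \tag{C.4}
$$

*Step 3: The score moves too little to reach zero.* Put $\delta=\varepsilon N^{-3/2}\le \varepsilon u$. We have
$$E_\kappa e(t)=\int_t^\kappa\operatorname{tr}\{A(t)\Sigma^{(1)}(s)\}\,ds.$$
By Hölder's inequality, the modulus of the integrand is at most

$$
C\sum_{i<j}w_{ij}|\psi(tr_{ij})|^q|\psi(sr_{ij})|\le C\max\{H_n(t),H_n(s)\}.
$$

So $|E_\kappa e(t)|\le C\varepsilon V$ for $|t-\kappa|\le\delta$. By (C.4), the derivative of $e(t)-E_\kappa e(t)$ has standard deviation at most $CV/u$. Integrating it shows that

$$
M=\sup_{|t-\kappa|\le\delta}|e(t)-e(\kappa)|\qquad\text{satisfies}\qquad E_\kappa M\le C\varepsilon V.
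$$

A root within $\delta$ of $\kappa$ forces $|e(\kappa)|\le M$. The inequality of Carbery and Wright (2001) states that a nonzero polynomial $Q$ of degree at most two in a Gaussian vector satisfies $P\{|Q|\le x(EQ^2)^{1/2}\}\le C\sqrt x$, with $C$ absolute. By (C.3), the probability of such a root is at most

$$
P_\kappa(M>xV)+P_\kappa(|e(\kappa)|\le xV)\le C\varepsilon/x+C\sqrt x.
$$

Take $x=\varepsilon^{2/3}$. $\square$

## APPENDIX D: PROOF OF PROPOSITION 4

By (5), only the bounds on $I_n$ need proof. Let $W$ be a complex matrix whose columns are contrasts. Since $2I_n$ is the squared Frobenius norm of $\Sigma^{(1)}$ relative to $\Sigma$ on the space of contrasts,

$$
\|W^*\Sigma^{(1)}W\|_F\le\sqrt{2I_n}\,\|W^*\Sigma W\|_{\rm op}. \tag{D.1}
$$

We construct contrasts that see only the edge of the spectrum. They are variants of the Kaiser window (Kaiser and Schafer 1980), with the main lobe placed just outside the disk $\mathcal B=\{\|\omega\|\le\kappa\}$.

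*Step 1: The contrasts.* Put $a_\theta=\kappa(\cos\theta,\sin\theta)$. Choose an arc of angles and $0<\delta<1$ so that, along the arc, the points $a_\theta-2\pi j$, $j\in\mathbb Z^2$, stay at distance at least $4\delta$ from the origin and, for $j\ne0$, from $\partial\mathcal B$. This is possible because only finitely many angles must be avoided.

In case (b), take the arc near $\pi/4$, where both coordinates of $a_\theta$ lie in $(0,\pi)$. Then $\|a_\theta-2\pi j\|>\kappa$ for every $j\ne0$.

Let $M=N/100$, and select at least $cM$ angles in the arc with spacing $1/M$. Set $\rho=c_0(\log M)/M$ in case (a), with $c_0$ small, and $\rho=\delta$ in case (b). For large $N$ we have $1/M\le\rho\le\delta$. Define

$$
\Phi(y)=\int_y^\infty\Big(\frac{\sin\sqrt s}{\sqrt s}\Big)^{40}ds,\qquad b_\theta=(1+\rho/\kappa)a_\theta,
$$

$$
y_\theta(\omega)=M^2(\|\omega-b_\theta\|^2-\rho^2),\qquad P_\theta(\omega)=\Phi\{y_\theta(\omega)\}.
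$$

The function $\Phi$ is entire, and it is positive and decreasing on the real line. Both $\Phi$ and $\Phi'$ are $O\{(1+y)^{-19}\}$ for $y\ge0$, and $O(e^{41\sqrt{|y|}})$ for complex $y$.

Thus $P_\theta$ has exponential type at most $41M$. By the Paley–Wiener theorem and Poisson summation, $\sum_jP_\theta(\omega+2\pi j)$ is a trigonometric polynomial with frequencies of norm at most $41M$. Subtract its value at $\omega=0$ and call the result $p_\theta$. With the origin at a central site, the coefficients of $p_\theta$ form a contrast on the grid. These contrasts are the columns of $W$.

Let $\mu$ be the spectral measure on $\mathcal B$. Then

$$
(W^*\Sigma_0W)_{\theta\theta'}=\int p_\theta p_{\theta'}\,d\mu,\qquad (W^*\Sigma^{(1)}W)_{\theta\theta}=\frac1\kappa\int\omega\cdot\nabla(p_\theta^2)\,d\mu.
$$

We shall use the following consequence of the Cauchy–Schwarz inequality: the Gram matrix of functions $h_\theta$ has operator norm at most

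$$
\Big(\sup\sum_\theta|h_\theta|\Big)\max_\theta\int|h_\theta|. \tag{D.2}
$$

*Step 2: The main terms.* Write $\omega=\kappa\sqrt{1-z^2}(\cos\alpha,\sin\alpha)$ with $0\le z\le1$, so that $d\mu=d\alpha\,dz/(2\pi)$. With $d=\kappa-\|\omega\|$,

$$
M^{-2}y_\theta=d(d+2\rho)+2\|\omega\|(\kappa+\rho)\{1-\cos(\alpha-\theta)\}.
$$

This lies between constant multiples of $z^4+\rho z^2+|\alpha-\theta|^2$, where angular distance is taken modulo $2\pi$. Hence $\sum_\theta P_\theta\le C$ on $\mathcal B$, and $\int P_\theta\,d\mu\le CM^{-2}\rho^{-1/2}$. By (D.2), the Gram matrix of the $P_\theta$ has norm at most $CM^{-2}\rho^{-1/2}$.

Next,
$$\omega\cdot\nabla(P_\theta^2)=4M^2\,\Phi(y_\theta)\Phi'(y_\theta)\;\omega\cdot(\omega-b_\theta).$$
On $\mathcal B$ we have

$$
\omega\cdot(\omega-b_\theta)\le\tfrac12\|\omega-a_\theta\|^2-\rho\,\omega\cdot a_\theta/\kappa,\qquad y_\theta\ge M^2\|\omega-a_\theta\|^2.
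$$

For a small constant $c_1$, the first expression is at most $-\kappa\rho/2$ when $\|\omega-a_\theta\|\le c_1\sqrt\rho$. The integrand is nonnegative in this neighborhood. Outside it, $y_\theta\ge cM$ and the integrand is $O(M^{-30})$.

For small $c$, the neighborhood contains the box $|\alpha-\theta|\le c/M$, $z\le c/(M\sqrt\rho)$, on which $0\le y_\theta\le1$. Therefore

$$
\int\omega\cdot\nabla(P_\theta^2)\,d\mu\ge cM^2\rho\cdot M^{-2}\rho^{-1/2}-CM^{-30}\geq c'\sqrt\rho. \tag{D.3}
$$

*Step 3: Aliasing and the nugget.* For any $\omega\in\mathbb R^2$ with $\|\omega-a_\theta\|\ge3\rho$, we have $y_\theta\ge M^2\|\omega-a_\theta\|^2/3$. Hence $p_\theta-P_\theta$ and its gradient are $O(M^{-30})$ on $\mathcal B$, except on the disks of radius $3\delta$ around those points $a_\theta-2\pi j$, $j\ne0$, that lie in $\mathcal B$.

In case (b) there are no such disks and there is no nugget, so the remainder is negligible.

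In case (a), these disks stay at distance at least $\delta$ from $\partial\mathcal B$. On them, $\mu$ has a bounded density, and $P_\theta$ and its gradient are $O(M^{-30})$. For $c_0$ small enough, the bounds on $\Phi$ give

$$
P_\theta(\omega)+M^{-1}\|\nabla P_\theta(\omega)\|\le CM^{1/8}(1+M\|\omega-a_\theta\|)^{-4},\qquad\omega\in\mathbb R^2.
$$

Apply this bound to the translates that make up $p_\theta-P_\theta$. By (D.2), the Gram matrix of the remainders has norm $O(M^{-7/4})$. The same bound holds for $\tau^2W^*W$, by Parseval's identity and (D.2) on $[-\pi,\pi]^2$. Both are $o(M^{-2}\rho^{-1/2})$. Replacing $P_\theta$ by $p_\theta$ changes the integral in (D.3) by $O(M^{-3/4})$, which is $o(\sqrt\rho)$.

*Step 4: Conclusion.* In both cases, $\|W^*\Sigma W\|_{\rm op}\le CM^{-2}\rho^{-1/2}$. The matrix $W^*\Sigma^{(1)}W$ has at least $cM$ diagonal entries, each at least $c\sqrt\rho$. By (D.1),

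$$
I_n\ge cM^5\rho^2.
$$

The two choices of $\rho$ give (a) and (b). $\square$
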